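\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumptions}{Assumptions}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\dC}{\mathrm{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ER}{\mathcal{ER}}
\newcommand{\bfm}{\boldsymbol{m}}
\newcommand{\bfe}{\boldsymbol{\eta}}
\newcommand{\bfk}{\boldsymbol{\kappa}}
\newcommand{\la}{\langle}
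\newcommand{\ra}{\rangle}

\title[Optimal Mean Field CCEs: A Short Proof]{Optimal Coarse Correlated Equilibria in Mean Field Games: \\ Existence and Learning without Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Campi, Cannerozzi and Tzouanas that a continuous-time mean field game has an optimal coarse correlated equilibrium in the linear programming (LP) formulation. The original proof relies on the existence of an LP Nash equilibrium. We apply Kakutani's theorem instead to the flows which do at least as well as every admissible deviation. This correspondence has a closed graph by inspection, so that no probabilistic representation of occupation measures and no stability of the controlled dynamics is needed. All Lipschitz and smoothness hypotheses on the coefficients can then be dropped. We also give a one-page proof of the convergence theorem for their primal-dual algorithm, with the same constants and without uniqueness of the best deviation.
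\end{abstract}

\maketitle

{\noindent \small \textbf{AMS 2020:} 91A16, 91A26.}

\section{Introduction}

Mean field games (MFGs) \cite{HMC,LL} describe large populations of symmetric players who interact through their distribution. They are usually solved in the sense of Nash. In a coarse correlated equilibrium (CCE) \cite{MV}, a moderator instead draws the players' strategies at random, and nobody gains by opting out before the draw. CCEs for continuous-time MFGs were introduced by Campi, Cannerozzi and Fischer \cite{CCF}, who proved their existence under Lipschitz and convexity assumptions by adapting the minimax method of Hart and Schmeidler \cite{HS}.

Since there may be many CCEs, Campi, Cannerozzi and Tzouanas \cite{CCT} let the moderator minimize a cost of her own among them. They write this problem as a linear program (LP) over laws of occupation measures. Their main existence result \cite[Theorem 5.1]{CCT} states that the minimum is attained. When the drift does not depend on the population, they also show that a primal-dual algorithm finds a minimizer \cite[Theorem 6.1]{CCT}. The purpose of this paper is to give simpler proofs of both theorems.

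The proof of existence in \cite{CCT}, which is the only one we know of, imports two results from \cite{Leu}: the compactness of a set $\cR_0$ of occupation measures, and the existence of an LP Nash equilibrium. The second result is what makes the moderator's problem feasible. Theorems of this kind are proved by applying the Kakutani--Fan--Glicksberg theorem to the best-response correspondence; see Lacker \cite{Lac} and, for the LP formulation, Dumitrescu, Leutscher and Tankov \cite[Section 3]{DLT}. The graph of that correspondence is shown to be closed by Berge's maximum theorem, which requires the set $\cR[m]$ of feasible responses to a flow $m$ to be lower hemicontinuous in $m$. In \cite{DLT}, this is obtained by representing an arbitrary element of $\cR[m]$ as a controlled diffusion, and then proving stability of this diffusion with respect to $m$.

Our first contribution is to remove this whole chain of arguments. An admissible deviation in \cite{CCT} is, by definition, a \emph{continuous} selection $\bfk(m)\in\cR[m]$. We therefore replace the best responses to $m$ by the larger set
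\[
  \{\text{responses in $\cR[m]$ which cost no more than $\bfk(m)$, for every deviation $\bfk$}\}.
\]
This set is nonempty because it contains the best responses. Its graph is closed because it is defined by equalities and weak inequalities between continuous functions. A fixed point is exactly a deterministic CCE. What remains is to prove that $\cR_0$ is compact and that the costs and constraints are continuous on it. We do this from scratch with two families of test functions, which are variants of those in \cite[Section 2.1]{DLT}. Since no player leaves the game, the interaction terms are equicontinuous in time, and the Arzel\`a--Ascoli theorem replaces the compactness in $BV$ used in \cite{CCT,DLT}. Continuous selections of deviations have been used in place of best responses in other contexts, for instance for discontinuous games \cite{BM}.

Our second contribution concerns learning. In \cite{CCT}, the best deviation is assumed to be unique, so that the external regret can be differentiated by an envelope argument, and saddle points are obtained from Sion's theorem. We show that convexity of the regret suffices. The ingredients here are classical: the three-point inequality of Chen and Teboulle \cite{CT} (see \cite{AKL} for spaces of measures) and the basic estimate for projected gradient steps \cite{NO,Zin}.

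No result of \cite{CCT,DLT,Leu} is used in our proofs. We do not revisit the comparison between the LP and the probabilistic formulations in \cite[Theorems 5.2 and 5.3]{CCT}.

\subsection*{Structure of the paper}
Section \ref{sec:ass} lists the hypotheses and Section \ref{sec:LP} recalls the LP formulation. The existence theorem is proved in Section \ref{sec:ex}, and the convergence theorem in Section \ref{sec:learn}.

\section{Assumptions}\label{sec:ass}

The data are a horizon $T>0$, a constant volatility $\sigma>0$, an action set $A$, an initial law $m_0^*$, a drift $b$, the player's costs $f,g$ and the moderator's costs $f^0,g^0$. We write $\la h,\nu\ra$ for $\int h\,d\nu$, and we regard functions of $x$ also as functions of $(x,a)$.

\begin{assumptions}\label{ass}
There is a constant $c>0$ such that the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item $A\subseteq\R$ is nonempty and compact, and $m_0^*\in\cP_p(\R)$ for some $p>2$.
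\item Each $h\in\{b,f,f^0\}$ has the form
\[
  h(t,x,\nu,a)=\bar h\big(t,x,\la\hat h(t,\cdot),\nu\ra,a\big),\qquad \nu\in\cP_2(\R\times A).
\]
Here $\bar h(t,x,y,a)$ is measurable, is continuous in $(x,y,a)$ for each $t$, and satisfies $|\bar h|\le c(1+x^2+y^2)$, while $\hat h(t,x)$ is continuous and satisfies $|\hat h|\le c(1+|x|)$. In addition, $\bar b$ is bounded.
\item Each $h\in\{g,g^0\}$ has the form $h(x,\nu)=\bar h(x,\la\hat h,\nu\ra)$, $\nu\in\cP_2(\R)$, where $\bar h(x,y)$ and $\hat h(x)$ are continuous and obey the same growth bounds.
\end{enumerate}
\end{assumptions}

These conditions are in force from now on. They follow from \cite[Assumptions 2.1]{CCT}, which require moreover that $\bar b$ be Lipschitz in $x$, that $\hat b$ be bounded, that the costs be locally Lipschitz in $y$, and that $\hat f,\hat f^0$ be $\dC^{1,2}$ with bounded derivatives.

\section{Linear Programming}\label{sec:LP}

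The definitions in this section are those of \cite[Section 4]{CCT}.

\subsection*{Preliminaries}
We denote by $V_2$ the space of measurable flows $m:[0,T]\to\cP_2(\R\times A)$ with $\int_0^T\la x^2,m_t\ra dt<\infty$, each flow being identified with the measure $m_t(dx,da)dt$. Elements of $\cX:=V_2\times\cP_2(\R)$ are written $\bfm=(m,\overline m)$ or $\bfe=(\eta,\overline\eta)$. On both factors, convergence is tested against continuous functions of at most quadratic growth. After normalizing the mass, this is convergence for the Wasserstein distance $\mathcal W_2$ \cite[Theorem 6.9]{Vil}, so $\cX$ is metrizable.

Let $\dC_b^{1,2}$ be the space of functions $u$ on $[0,T]\times\R$ for which $u,\partial_tu,\partial_xu,\partial_x^2u$ are continuous and bounded. Given $m\in V_2$, put $\cL^m u=\frac{\sigma^2}{2}\partial_x^2u+b(t,x,m_t,a)\partial_xu$. For $u\in\dC_b^{1,2}$ and $\bfm,\bfe\in\cX$, define
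\begin{align*}
  G^u[m](\bfe)&:=\la u(T,\cdot),\overline\eta\ra-\la u(0,\cdot),m_0^*\ra-\int_0^T\la(\partial_t+\cL^m)u,\eta_t\ra dt,\\
  F[\bfm](\bfe)&:=\int_0^T\la f(t,\cdot,m_t,\cdot),\eta_t\ra dt+\la g(\cdot,\overline m),\overline\eta\ra,
\end{align*}
and define $F^0[\bfm](\bfe)$ in the same way from $(f^0,g^0)$. All three are affine in $\bfe$. The set of feasible responses to $m$ is
\[
  \cR[m]:=\{\bfe\in\cX:\ G^u[m](\bfe)=0\text{ for all }u\in\dC_b^{1,2}\},
\]
and $\cR_0$ is the closed convex hull of $\bigcup_{m\in V_2}\cR[m]$ in $\cX$.

\subsection*{CCEs in the linear programming formulation}

\begin{definition}[Consistent correlated flows]\label{def:M}
$\cM$ is the set of $\rho\in\cP(\cX)$ such that
\[
  \int_{\cX}\phi(\bfm)\,G^u[m](\bfm)\,\rho(d\bfm)=0\qquad\text{for all }\phi\in\dC_b(\cX),\ u\in\dC_b^{1,2}.
\]
\end{definition}

\begin{definition}[Admissible deviations]\label{def:D}
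$\cD$ is the set of maps $\bfk=(\kappa,\overline\kappa):V_2\to\cR_0$ with the following properties:
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} $\bfk(m)\in\cR[m]$ for every $m\in V_2$;
\item\label{D2} for all $m,m'\in V_2$, the $A$-marginals of $\kappa_t(m)$ and $\kappa_t(m')$ agree for a.e.\ $t$;
\item\label{D3} for some constant $C_\kappa$ and all $m,m'\in V_2$,
\[
  \int_0^T\mathcal W_2(\kappa_t(m),\kappa_t(m'))dt+\mathcal W_2(\overline\kappa(m),\overline\kappa(m'))\le C_\kappa d_b(m,m'),
\]
where $d_b(m,m'):=\operatorname{ess\,sup}_t\sup_{x,a}|b(t,x,m_t,a)-b(t,x,m'_t,a)|$;
\item\label{D4} $\bfm\mapsto\bfk(m)$ is continuous on $\cR_0$.
\end{enumerate}
\end{definition}

\begin{definition}[Optimal LP-CCE]
A measure $\rho\in\cM$ is an LP-CCE if
\begin{equation}\label{eq:CCE}
  \int\big(F[\bfm](\bfm)-F[\bfm](\bfk(m))\big)\rho(d\bfm)\le0\qquad\text{for all }\bfk\in\cD.
\end{equation}
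The set of LP-CCEs is denoted by $\cE$. An LP-CCE is optimal if it minimizes over $\cE$ the moderator's cost $\Gamma^0(\rho):=\int F^0[\bfm](\bfm)\rho(d\bfm)$.
\end{definition}

\section{Solution to the LP problem}\label{sec:ex}

This section is devoted to the following theorem, which contains \cite[Theorem 5.1]{CCT}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass}, the set $\cE$ is nonempty, convex and compact, and an optimal LP-CCE exists.
\end{theorem}

Lemma \ref{lem:compact} gives the compactness of $\cR_0$, Lemma \ref{lem:cont} gives the continuity of the costs and constraints, and Lemma \ref{lem:M} identifies $\cM$. The fixed point argument is Proposition \ref{prop:fix}. We use the weight $w(x):=(1+x^2)^{p/2}$ throughout.

\begin{lemma}\label{lem:compact}
Each $\cR[m]$ is nonempty and $\cR_0$ is compact. Moreover, there is a constant $C$ such that every $\bfe\in\cR_0$ satisfies
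\begin{equation}\label{eq:moment}
  \la w,\overline\eta\ra\le C,\qquad \la w,\eta_t\ra\le C\quad\text{for a.e. }t.
\end{equation}
\end{lemma}

\begin{proof}
Fix $a_0\in A$. As $b$ is bounded and measurable, Girsanov's theorem gives a weak solution of $dX_t=b(t,X_t,m_t,a_0)dt+\sigma dW_t$ with $X_0\sim m_0^*$, and its second moments are bounded on $[0,T]$. By It\^o's formula, the laws of $(X_t,a_0)$ and of $X_T$ form an element of $\cR[m]$.

For $\varepsilon>0$, consider the bounded function $w_\varepsilon:=w/(1+\varepsilon w)$. From $|w'|\le pw$ and $|w''|\le p^2w$ we get $|w_\varepsilon'|\le pw_\varepsilon$ and $|w_\varepsilon''|\le3p^2w_\varepsilon$. Hence $\cL^mw_\varepsilon\le\gamma w_\varepsilon$, with $\gamma>0$ independent of $\varepsilon$ and $m$. Let $\theta\in\dC^1([0,T])$ be nonnegative and nonincreasing. Then $u:=\theta(t)e^{\gamma(T-t)}w_\varepsilon(x)$ lies in $\dC_b^{1,2}$ and satisfies $(\partial_t+\cL^m)u\le\theta'w_\varepsilon$. For $\bfe\in\cR[m]$, the identity $G^u[m](\bfe)=0$ thus gives
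\[
  \theta(T)\la w_\varepsilon,\overline\eta\ra+\int_0^T|\theta'(t)|\la w_\varepsilon,\eta_t\ra dt\le C\theta(0),\qquad C:=e^{\gamma T}\la w,m_0^*\ra.
\]
This is a closed convex condition on $\bfe$ which does not involve $m$, so it holds on all of $\cR_0$. Take $\theta=1$, and then $\theta(t)=\int_t^T\zeta(s)ds$ for an arbitrary continuous $\zeta\ge0$. We obtain \eqref{eq:moment} for $w_\varepsilon$, and then for $w$ by monotone convergence.

Since $p>2$, the bounds \eqref{eq:moment} give tightness and uniform integrability of second moments. By Prokhorov's theorem, every sequence in $\cR_0$ has a subsequence whose two components converge in $\mathcal W_2$. The first limit has time marginal $dt$, so it disintegrates into an element of $V_2$. As $\cR_0$ is closed, it is compact.
\end{proof}

\begin{lemma}\label{lem:cont}
The functions $F[\bfm](\bfe)$, $F^0[\bfm](\bfe)$ and $G^u[m](\bfe)$, $u\in\dC_b^{1,2}$, are continuous in $(\bfm,\bfe)\in\cR_0\times\cR_0$.
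\end{lemma}

\begin{proof}
\textbf{Step 1}. Let $h(t,x)$ be continuous with at most linear growth, and set $y^h_{\bfm}(t):=\la h(t,\cdot),m_t\ra$. We show that $\bfm\mapsto y^h_{\bfm}$ is continuous from $\cR_0$ to $L^\infty([0,T])$.

Suppose first that $h\in\dC_b^{1,2}$, so that $|(\partial_t+\cL^{m'})h|\le C_h$ with $C_h$ independent of $m'\in V_2$. For $\bfm\in\cR[m']$, the test function $u=\theta(t)h(t,x)$ gives
\[
  \Big|\int_0^T\theta'(t)y^h_{\bfm}(t)dt\Big|\le C_h\int_0^T|\theta(t)|dt,\qquad\theta\in\dC_c^1((0,T)).
\]
This is again a closed convex condition, so it holds for all $\bfm\in\cR_0$. It says that $y^h_{\bfm}$ has a $C_h$-Lipschitz version. If $\bfm^n\to\bfm$ in $\cR_0$, these versions are uniformly bounded and converge to $y^h_{\bfm}$ as distributions. By the Arzel\`a--Ascoli theorem they converge uniformly.

For general $h$, the function $h/w$ vanishes at infinity. Given $\delta>0$, there is therefore a smooth compactly supported $k$ with $|h-k|\le\delta w$. By \eqref{eq:moment}, $\|y^h_{\bfm}-y^k_{\bfm}\|_\infty\le C\delta$ on $\cR_0$. So $\bfm\mapsto y^h_{\bfm}$ is a uniform limit of continuous maps.

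\smallskip
\textbf{Step 2}. In each of the three functions, the time integral has the form
\begin{equation}\label{eq:form}
  \int_0^T\big\la H(t,\cdot,y^h_{\bfm}(t),\cdot),\eta_t\big\ra dt,
\end{equation}
where $H(t,x,y,a)$ is measurable, continuous in $(x,y,a)$, and bounded in absolute value by a multiple of $1+x^2+y^2$. Let $B:=\dC_0(\R\times A)$ be the separable Banach space of continuous functions vanishing at infinity, and let $Y:=L^1([0,T];B)$. Then \eqref{eq:form} equals $\ell_{\bfe}(\varphi_{\bfm})$, where
\[
  \varphi_{\bfm}(t):=H(t,\cdot,y^h_{\bfm}(t),\cdot)/w,\qquad
  \ell_{\bfe}(\varphi):=\int_0^T\la w\varphi(t),\eta_t\ra dt .
\]
Here $\varphi_{\bfm}\in Y$, because $p>2$ and $y^h_{\bfm}$ is bounded. By \eqref{eq:moment}, $\ell_{\bfe}$ is a linear functional on $Y$ of norm at most $C$.

Let $(\bfm^n,\bfe^n)\to(\bfm,\bfe)$. For every $t$ and $r$, the function $H(t,\cdot)/w$ belongs to $\dC_0(\R\times[-r,r]\times A)$, so it is uniformly continuous there, and its norm is bounded uniformly in $t$. Step 1 and dominated convergence then give $\varphi_{\bfm^n}\to\varphi_{\bfm}$ in $Y$. Next, $\ell_{\bfe^n}(\varphi)\to\ell_{\bfe}(\varphi)$ for $\varphi$ in the dense subspace $\dC_c([0,T]\times\R\times A)$ of $Y$, and hence, by the norm bound, for all $\varphi\in Y$. Therefore
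\[
  |\ell_{\bfe^n}(\varphi_{\bfm^n})-\ell_{\bfe}(\varphi_{\bfm})|\le C\|\varphi_{\bfm^n}-\varphi_{\bfm}\|_Y+|(\ell_{\bfe^n}-\ell_{\bfe})(\varphi_{\bfm})|\longrightarrow0.
\]
The terminal terms are treated by the same argument with $Y=\dC_0(\R)$. Step 1 is not needed for them, since $\la\hat g,\overline m\ra$ and $\la\hat g^0,\overline m\ra$ are continuous in $\overline m$ by definition of the topology.
\end{proof}

\begin{lemma}\label{lem:M}
The set $\cS:=\{\bfm\in\cX:\bfm\in\cR[m]\}$ is a compact subset of $\cR_0$, and $\cM=\cP(\cS)$.
\end{lemma}

\begin{proof}
We have $\cS\subseteq\cR_0$ by definition, and $\cS$ is closed by Lemma \ref{lem:cont}. Clearly $\cP(\cS)\subseteq\cM$. Conversely, let $\rho\in\cM$. For each $u$, the function $\bfm\mapsto G^u[m](\bfm)$ is bounded and Borel.\footnote{Measurability is implicit in Definition \ref{def:M}. It holds because the weak limit of $k\int_t^{t+1/k}m_s\,ds$ as $k\to\infty$, where it exists, provides a version of $m_t$ which is Borel in $(t,m)$.} It is orthogonal to $\dC_b(\cX)$, so it vanishes $\rho$-a.e. The compactly supported functions form a separable subspace of $\dC_b^{1,2}$, and $G^u[m](\bfm)$ is continuous in $u$ for the norm of that space. Hence, outside a single $\rho$-null set, $G^u[m](\bfm)=0$ for all compactly supported $u$. For general $u$, apply this to $u(t,x)\chi(x/k)$, where $\chi$ is a smooth cutoff equal to $1$ near $0$, and let $k\to\infty$ by dominated convergence. Thus $\rho(\cS)=1$.
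\end{proof}

We recall the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}: \emph{if $K$ is a nonempty compact convex subset of a locally convex Hausdorff space, then every correspondence from $K$ to itself with closed graph and nonempty convex values has a fixed point.} It applies to $K=\cR_0$. The ambient space consists of pairs of finite signed measures with finite second moments, with the weak topology induced by the continuous functions of at most quadratic growth.

\begin{proposition}\label{prop:fix}
There exists $\bfm^\star\in\cS$ such that $\delta_{\bfm^\star}\in\cE$.
\end{proposition}

\begin{proof}
For $\bfm\in\cR_0$, set
\[
  \Phi(\bfm):=\big\{\bfe\in\cR[m]:\ F[\bfm](\bfe)\le F[\bfm](\bfk(m))\ \text{ for all }\bfk\in\cD\big\}.
\]
The graph of $\Phi$ is the subset of $\cR_0\times\cR_0$ defined by the conditions $G^u[m](\bfe)=0$ and $F[\bfm](\bfe)\le F[\bfm](\bfk(m))$. It is closed by Lemma \ref{lem:cont} and \ref{D4}. These conditions are affine in $\bfe$, so $\Phi(\bfm)$ is convex. By Lemmata \ref{lem:compact} and \ref{lem:cont}, $\cR[m]$ is nonempty and compact, and $F[\bfm]$ attains its minimum on it. By \ref{D1}, any minimizer belongs to $\Phi(\bfm)$, which is thus nonempty. Hence there exists $\bfm^\star\in\Phi(\bfm^\star)$. This means that $\bfm^\star\in\cS$ and that $\delta_{\bfm^\star}$ satisfies \eqref{eq:CCE}.
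\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:M}, $\cM=\cP(\cS)$ is convex and weakly compact. By Lemma \ref{lem:cont} and \ref{D4}, the integrands in \eqref{eq:CCE} and in $\Gamma^0$ are continuous on $\cS$. Hence $\cE$ is a closed convex subset of $\cM$, and $\Gamma^0$ is continuous. Since $\cE\neq\emptyset$ by Proposition \ref{prop:fix}, $\Gamma^0$ attains its minimum on $\cE$.
\end{proof}

\begin{remark}
Properties \ref{D2} and \ref{D3} played no role, so Theorem \ref{thm:main} holds for any family of deviations satisfying \ref{D1} and \ref{D4}. We neither claim nor need that $\bfm^\star$ is an LP Nash equilibrium. That would require comparing $\bfm^\star$ with every point of $\cR[m^\star]$, which is where lower hemicontinuity enters the usual proof.
\end{remark}

\section{No-Regret Learning Algorithm}\label{sec:learn}

As in \cite[Section 6]{CCT}, we now assume that $b$ does not depend on the measure. Then $\cR:=\cR[m]$ does not depend on $m$. It is convex and, by Lemma \ref{lem:cont}, closed, so that $\cR=\cR_0=\cS$ and $\cM=\cP(\cR)$. Since $d_b=0$, property \ref{D3} shows that $\cD$ consists exactly of the constant maps into $\cR$.

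\subsection{External regret and the Lagrangian}
For $\rho\in\cM$ and $\lambda\ge0$, set
\[
  \ER(\rho):=\max_{\bfk\in\cR}\int_{\cR}\big(F[\bfm](\bfm)-F[\bfm](\bfk)\big)\rho(d\bfm),\qquad
  L(\rho,\lambda):=\Gamma^0(\rho)+\lambda\ER(\rho).
\]
Thus $\cE=\{\ER\le0\}$. The integral is affine in $\rho$. It is also jointly continuous in $(\rho,\bfk)$, because $F$ is uniformly continuous on the compact set $\cR\times\cR$. Hence $\ER$ is convex and continuous, and $\overline C:=\max_{\cM}\ER^2$ is finite.

\subsection{Primal-Dual Algorithm}
Let $\psi:\cM\to\R$ be convex, continuous and linearly differentiable. The last condition means that, for some continuous function $\psi'(\rho)(\bfm)$ on $\cM\times\cR$,
\[
  \psi(\rho')-\psi(\rho)=\int_0^1\big\la\psi'(\rho+s(\rho'-\rho)),\rho'-\rho\big\ra ds,\qquad\rho,\rho'\in\cM.
\]
In particular, $s\mapsto\psi(\rho+s(\rho'-\rho))$ has right derivative $\la\psi'(\rho),\rho'-\rho\ra$ at $0$. By convexity, the Bregman divergence
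\[
  D_\psi(\rho',\rho):=\psi(\rho')-\psi(\rho)-\la\psi'(\rho),\rho'-\rho\ra
\]
is nonnegative. Fix $\rho^{(0)}\in\cM$ and $\lambda^{(0)}\ge0$. For a number of steps $N\ge1$, the iterates of \cite[Algorithm 1]{CCT} are given, for $n=0,\dots,N-1$, by
\begin{align*}
  \rho^{(n+1)}&\in\operatorname*{argmin}_{\rho\in\cM}\Big(L(\rho,\lambda^{(n)})+\tfrac12D_\psi(\rho,\rho^{(n)})\Big),\\
  \lambda^{(n+1)}&=\operatorname*{argmin}_{\lambda\ge0}\Big(-\lambda e_n+\tfrac{\sqrt N}{2}|\lambda-\lambda^{(n)}|^2\Big)=\Big(\lambda^{(n)}+\frac{e_n}{\sqrt N}\Big)_+,
\end{align*}
where $e_n:=\ER(\rho^{(n+1)})$. The first minimum is attained by compactness. Put
\[
  \widehat\rho^{(N)}:=\frac1N\sum_{n=0}^{N-1}\rho^{(n+1)},\qquad
  \widehat\lambda^{(N)}:=\frac1N\sum_{n=0}^{N-1}\lambda^{(n)},\qquad
  \widehat e^{(N)}:=\frac1N\sum_{n=0}^{N-1}e_n,
\]
and
\[
  \epsilon_N(\rho,\lambda):=\frac{|\lambda-\lambda^{(0)}|^2+D_\psi(\rho,\rho^{(0)})+\overline C}{2\sqrt N}.
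\]

The next theorem contains \cite[Theorem 6.1]{CCT}. It dispenses with uniqueness of the best deviation \cite[Assumption 6.2]{CCT}, and it uses strict feasibility \cite[Assumption 6.1]{CCT} only in the last item.

\begin{theorem}\label{thm:learn}
Suppose that Assumptions \ref{ass} hold and that $b$ does not depend on the measure.
\begin{enumerate}[label=(\roman*)]
\item For all $(\rho,\lambda)\in\cM\times\R_+$, the primal-dual gap satisfies
\[
  L(\widehat\rho^{(N)},\lambda)-L(\rho,\widehat\lambda^{(N)})\le\epsilon_N(\rho,\lambda).
\]
\item For every optimal LP-CCE $\rho^*$,
\[
  \ER(\widehat\rho^{(N)})\le\widehat e^{(N)}\le\epsilon_N(\rho^*,1)+\Gamma^0(\rho^*)-\Gamma^0(\widehat\rho^{(N)}).
\]
\item Every cluster point of $(\widehat\rho^{(N)})_N$ is an optimal LP-CCE.
\item If $\ER(\overline\rho)<0$ for some $\overline\rho\in\cM$, then $(\widehat\rho^{(N)},\widehat\lambda^{(N)})_N$ is relatively compact, and all its cluster points are saddle points of $L$.
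\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1}. Fix $(\rho,\lambda)\in\cM\times\R_+$. For $s\in(0,1]$, compare the minimizer $\rho^{(n+1)}$ with $\rho_s:=(1-s)\rho^{(n+1)}+s\rho$. Since $L(\cdot,\lambda^{(n)})$ is convex, we get
\[
  L(\rho^{(n+1)},\lambda^{(n)})-L(\rho,\lambda^{(n)})\le\frac12\cdot\frac{D_\psi(\rho_s,\rho^{(n)})-D_\psi(\rho^{(n+1)},\rho^{(n)})}{s}.
\]
As $s\downarrow0$, the last quotient tends to
\[
  \big\la\psi'(\rho^{(n+1)})-\psi'(\rho^{(n)}),\rho-\rho^{(n+1)}\big\ra
  =D_\psi(\rho,\rho^{(n)})-D_\psi(\rho,\rho^{(n+1)})-D_\psi(\rho^{(n+1)},\rho^{(n)}).
\]
Since $D_\psi\ge0$, it follows that
\begin{equation}\label{eq:primal}
  L(\rho^{(n+1)},\lambda^{(n)})-L(\rho,\lambda^{(n)})\le\tfrac12\big(D_\psi(\rho,\rho^{(n)})-D_\psi(\rho,\rho^{(n+1)})\big).
\end{equation}
For the dual variable, we square the inequality $|\lambda^{(n+1)}-\lambda|\le|\lambda^{(n)}-\lambda+e_n/\sqrt N|$ and obtain
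\begin{equation}\label{eq:dual}
  (\lambda-\lambda^{(n)})e_n\le\frac{\sqrt N}{2}\big(|\lambda^{(n)}-\lambda|^2-|\lambda^{(n+1)}-\lambda|^2\big)+\frac{\overline C}{2\sqrt N}.
\end{equation}
Add \eqref{eq:primal} and \eqref{eq:dual} and average over $n$. The differences on the right telescope, and $1/N\le1/\sqrt N$, so
\begin{equation}\label{eq:master}
  \Gamma^0(\widehat\rho^{(N)})+\lambda\,\widehat e^{(N)}-L(\rho,\widehat\lambda^{(N)})\le\epsilon_N(\rho,\lambda).
\end{equation}

\smallskip
\textbf{Step 2}. Convexity gives $\ER(\widehat\rho^{(N)})\le\widehat e^{(N)}$, so \eqref{eq:master} implies (i). Let $\rho^*$ be an optimal LP-CCE, which exists by Theorem \ref{thm:main}. Since $\ER(\rho^*)\le0$, we have $L(\rho^*,\widehat\lambda^{(N)})\le\Gamma^0(\rho^*)$. Thus \eqref{eq:master} at $(\rho^*,1)$ gives (ii). Likewise, by (i) at $(\rho^*,\lambda)$, any cluster point $\widehat\rho$ satisfies
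\[
  \Gamma^0(\widehat\rho)+\lambda\ER(\widehat\rho)\le\Gamma^0(\rho^*)\qquad\text{for all }\lambda\ge0.
\]
Letting $\lambda\to\infty$ shows that $\widehat\rho\in\cE$, and $\lambda=0$ shows that it is optimal. This is (iii).

Finally, (i) at $(\overline\rho,0)$ reads
\[
  \widehat\lambda^{(N)}|\ER(\overline\rho)|\le\epsilon_N(\overline\rho,0)+\Gamma^0(\overline\rho)-\Gamma^0(\widehat\rho^{(N)}).
\]
So $(\widehat\lambda^{(N)})_N$ is bounded, and relative compactness follows because $\cM$ is compact. At a cluster point $(\widehat\rho,\widehat\lambda)$, item (i) gives $L(\widehat\rho,\lambda)\le L(\rho,\widehat\lambda)$ for all $(\rho,\lambda)$. This is the saddle point property, and (iv) is proved.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.

\bibitem{AKL} P.-C. Aubin-Frankowski, A.~Korba and F.~L\'eger, \emph{Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM}, in Advances in Neural Information Processing Systems 35, 2022.

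\bibitem{BM} P.~Barelli and I.~Meneghel, \emph{A note on the equilibrium existence problem in discontinuous games}, Econometrica, 81 (2013), pp.~813--824.

\bibitem{CCF} L.~Campi, F.~Cannerozzi and M.~Fischer, \emph{Coarse correlated equilibria for continuous time mean field games in open loop strategies}, Electron. J. Probab., 29 (2024); arXiv:2303.16728.

\bibitem{CCT} L.~Campi, F.~Cannerozzi and I.~Tzouanas, \emph{Optimal coarse correlated equilibria in mean field games: linear programming and no-regret learning}, arXiv:2606.20062, 2026.

\bibitem{CT} G.~Chen and M.~Teboulle, \emph{Convergence analysis of a proximal-like minimization algorithm using Bregman functions}, SIAM J. Optim., 3 (1993), pp.~538--543.

\bibitem{DLT} R.~Dumitrescu, M.~Leutscher and P.~Tankov, \emph{Control and optimal stopping mean field games: a linear programming approach}, Electron. J. Probab., 26 (2021); arXiv:2011.11533.

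\bibitem{HS} S.~Hart and D.~Schmeidler, \emph{Existence of correlated equilibria}, Math. Oper. Res., 14 (1989), pp.~18--25.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006), pp.~221--251.

\bibitem{Lac} D.~Lacker, \emph{Mean field games via controlled martingale problems: existence of Markovian equilibria}, Stochastic Process. Appl., 125 (2015), pp.~2856--2894.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.

\bibitem{Leu} M.~Leutscher, \emph{Contributions to the linear programming approach for mean field games and its applications to electricity markets}, PhD thesis, Institut Polytechnique de Paris, 2022. Cited here as quoted in \cite{CCT}.

\bibitem{MV} H.~Moulin and J.-P. Vial, \emph{Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon}, Internat. J. Game Theory, 7 (1978), pp.~201--221.

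\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar, \emph{Subgradient methods for saddle-point problems}, J. Optim. Theory Appl., 142 (2009), pp.~205--228.

\bibitem{Vil} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Zin} M.~Zinkevich, \emph{Online convex programming and generalized infinitesimal gradient ascent}, in Proceedings of the 20th International Conference on Machine Learning, 2003, pp.~928--936.

\end{thebibliography}

\end{document}
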